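# The Power of Coupling Proofs for Online Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coupling proofs verify private algorithms, such as Sparse Vector, that the composition theorem analyzes poorly. We ask what each method can certify when an algorithm may be reimplemented but must answer each input before seeing the next. We study pure differential privacy for mechanisms with a known finite horizon and finitely many outputs, using real-valued noise.

(*i*) Every such $\varepsilon$-private mechanism can be compiled, up to total variation distance $\delta$, into an online program that null and shift couplings prove $(1+\gamma)\varepsilon$-private. The program also returns a data-independent tag. For fixed $\gamma$, the overhead is polynomial, given the mechanism's prefix probabilities. If one sample may be coupled by a randomness alignment, any program with boundedly many coin flips can be used as a black box instead.

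(*ii*) Composition, with costs that may depend on the pair of inputs, loses a factor $\Theta(\log N)$ in the worst case, for $\varepsilon\le1$ and small constant $\delta$. Here $N$ is the number of possible transcripts. In particular, Sparse Vector has an implementation with polylogarithmic error that only publishes Laplace-noised values, while other mechanisms lose a factor linear in the horizon.

(*iii*) For $T$ online counting queries over a universe of size $m\ge(2T/\varepsilon)^2$, with $\varepsilon\le1$, shift couplings certify error $O(\sqrt{T\log m}/\varepsilon)$. Composition requires error at least $T/(16\varepsilon)-1/2$.

## 1 Introduction

Differential privacy [12] is practical to verify largely because it composes: the cost of a program is at most the sum of the costs of its noisy steps. Some algorithms are far more private than this sum suggests. AboveThreshold, the core of Sparse Vector, makes arbitrarily many noisy comparisons and pays for two samples.

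Coupling proofs explain such savings [6], and Albarghouthi and Hsu [2] showed how to find them automatically. Their *coupling strategies* pair two runs one sample at a time, using a short list of couplings, at a cost that may depend on the paired states.

Their work raises two questions. Is the short list enough for every private algorithm? And are couplings needed at all, or can composition certify another program with the same behavior? We answer both for *online* mechanisms, which, like Sparse Vector and private counters, must respond before they see the rest of their input.

### 1.1 State of the Art

**Completeness of couplings.** Privacy is equivalent to the existence of an approximate coupling of the two output distributions [4]. This does not say that the coupling can be built from shifts of individual samples. Completeness for such proofs is known for automata resembling Sparse Vector [10, 15]. The logic eRHL is complete for general programs, but it reasons with quantitative assertions about expectations [3].

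**The power of composition.** Steinke [23] asked whether private selection can be solved by composing Gaussian queries. Leeman and Manurangsi [18] did so with nearly optimal error. Their setting is offline, and each query is charged for its worst-case sensitivity. We allow the charges to vary with the inputs, as they do in coupling strategies.

### 1.2 Our Approach

**A stretchable random tape.** An online mechanism can be driven by one uniform real number, so that each transcript occupies an interval. A shift can move this interval but cannot lengthen it. We build a random source whose length does grow when a few other samples are shifted.

**Sparse signals.** If a nonnegative vector changes by small factors between adjacent inputs, its $\ell_1$-sensitivity is controlled by its total mass. We use this to simulate a mechanism at a cost governed by how often it can branch, regardless of how long it runs.

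**Cancellation.** The privacy loss of an online mechanism can rise in one round and fall in the next. Composition charges for both movements. We show that, for some mechanisms, reimplementation cannot remove these charges.

### 1.3 Outline and Contributions

We illustrate the ideas in §2 and give definitions in §3. The results below concern pure privacy, finite horizons and real-valued noise.

- Null and shift couplings are complete up to compilation, an auxiliary tag, and arbitrarily small losses in privacy and total variation (§4).
- For $\varepsilon\le1$ and small constant total variation error, the worst-case price of composition is $\Theta(\log N)$ (§5). The upper bound uses only Laplace noise. The lower bound allows arbitrary sampling primitives and outcome-dependent charges.
- The two methods are polynomially separated on online counting queries over a sufficiently large universe, even when the database is available from the start (§6).

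We discuss related work in §7.

## 2 Motivation and Illustration

### 2.1 Why the program must change

Consider a program with input $x\in\{0,1\}$. It draws Laplace samples $\eta_0$ and then $\eta_1$, and returns the sign of $\eta_x$. Its output is a fair coin, so it is perfectly private.

Yet it has no shift proof. Run it on inputs $0$ and $1$, and consider the output $+$. Once $\eta_0>0$, the proof must choose $k$ so that $\eta_1+k>0$ for every value of $\eta_1$. No such $k$ exists. A general completeness theorem must therefore change how the program uses its randomness.

### 2.2 Moving and stretching intervals

Let $P_x(b)$ be the probability of transcript $b$ on input $x$. Divide $[0,1)$ into intervals of these lengths, in lexicographic order, and return the transcript whose interval contains a uniform point $U$. This can be done online [17].

Take $U$ to be the fractional part of a sample with a very large scale. Then $U$ is nearly uniform, and rotating it costs almost nothing. This handles every $b$ with $P_x(b)\le P_{x'}(b)$. Privacy gives only $P_x(b)\le e^\varepsilon P_{x'}(b)$, so the second run needs more room.

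To make room, first draw a *clock* $C$. Accept $U$ only if it lies in a slot of width $w(C)$, where $w$ grows exponentially, and divide that slot among the transcripts. Advancing the clock in the second run enlarges every interval.

Two difficulties remain.

1. The slot cannot grow forever. We let the output become independent of the input before growth stops. This affects only very unlikely clock values.
2. The slot must then start exponentially small, so almost every attempt fails. We provide exponentially many slots, indexed by keys, and retire keys as the clock advances. Small shifts keep any one chosen key alive.

## 3 Online Privacy and Its Proofs

### 3.1 Online Mechanisms

Fix a set of input streams $x=(x_1,\dots,x_T)$ and a symmetric adjacency relation $x\sim x'$.

**Definition 3.1.** An *online mechanism* $M$ with horizon $T$ assigns to each $x$ a distribution $P_x$ on $\{0,1\}^T$. The probability $P_x(v)$ of a prefix $v$ of length $t$ must depend only on $x_1,\dots,x_t$. The mechanism is *$\varepsilon$-private* if $P_x(b)\le e^\varepsilon P_{x'}(b)$ for all $x\sim x'$ and all $b$.

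Summing gives the same inequality for prefixes. Longer answers can be sent bit by bit, and a static database can be included in $x_1$.

An online program *$\delta$-implements* $M$ if, on every input $x$, its transcript is within total variation distance $\delta$ of $P_x$. Programs use exact real arithmetic.

### 3.2 Coupling Strategies

We use the real-valued versions of the couplings in [2]. A sample is a mean plus noise with a public rate $y$. Laplace noise has density proportional to $e^{-y|\eta|}$. Exponential noise $\mathsf{Exp}_y$ has density $ye^{-y\eta}$ on $[0,\infty)$.

A *shift coupling* gives the second run the noise $\eta+k$, at cost $y|k|$. For exponential noise it requires $k\ge0$. The *null coupling* is the case $k=0$.

**Definition 3.2.** Given $x\sim x'$ and an output $j$, a *shift strategy* chooses a shift for each sample as a measurable function of the earlier samples. It *wins with cost $c$* if, for all such $x,x',j$ and all noise values:

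1. the total cost is at most $c$; and
2. if the run on $x$ returns $j$, then so does the run on $x'$.

An *alignment strategy* may also apply an injective piecewise translation $\phi$ from the range of the noise to itself, at cost $y|\phi(\eta)-\eta|$.

These are the maps used in randomness alignment [25], except that here they may depend on $j$.

**Lemma 3.3 (Soundness).** *A program with finitely many samples and outputs that has a winning strategy of cost $c$ is $c$-private.*

*Proof.* Fix $x,x',j$. The strategy defines a map $\Phi$ on noise vectors. Once the earlier coordinates are fixed, each coordinate map is injective and preserves Lebesgue measure. So $\Phi$ has both properties. The density at $\eta$ is at most $e^c$ times the density at $\Phi(\eta)$. Integrate over the noise vectors on which the first run returns $j$. ∎

### 3.3 Proofs by Composition

A proof by composition couples every sample by equality, and so treats every sample as published.

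**Definition 3.4.** A *transparent program* draws boundedly many samples per round. Its *view* is the list of samples so far, together with any public inputs, and its outputs are functions of the view. Given the view, sample $i$ has a positive density $p_{i,x}$ that depends only on the inputs received so far.

For a complete view $\tau$ with samples $a_i$, put
$$D_\tau(x,x')=\sum_i\bigl|\ln p_{i,x}(a_i)-\ln p_{i,x'}(a_i)\bigr|.$$
The program's *cost* is the supremum of $D_\tau(x,x')$ over all views and all $x\sim x'$.

A *Laplace program* is a transparent program in which every sample is either data-independent or equal to $f_i(x)$ plus Laplace noise of rate $1$. The function $f_i$ is chosen from the view. The program's *sensitivity* is the supremum of $\sum_i|f_i(x)-f_i(x')|$ over all views and all $x\sim x'$.

Sensitivity is an upper bound on cost, and it is what the equality coupling pays on a Laplace program. Conversely, any variable-cost equality coupling must pay the positive part of each log-ratio. A proof of cost $c$ by such couplings, applied in both directions, gives $D_\tau\le2c$.

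The definition covers adaptive budgets [21], parallel composition [20], personalized accounting [14] and outcome-dependent charges [19]. It excludes noise that stays hidden from one round to the next.

Each $D_\tau$ satisfies the triangle inequality. Write $D^t$ for the part contributed by round $t$.

**Lemma 3.5.** *Fix the view before the samples of round $t$. Let $Q_x$ and $Q_{x'}$ be the laws of those samples under two input prefixes. Then*
$$\mathrm{TV}(Q_x,Q_{x'})\le\mathbb E_{Q_x}\,D^t(x,x').$$

*Proof.* We have $dQ_{x'}/dQ_x\ge e^{-D^t}\ge1-D^t$, and $\mathrm{TV}(Q_x,Q_{x'})=\mathbb E_{Q_x}(1-dQ_{x'}/dQ_x)_+$. ∎

## 4 Compiling to Shift Couplings

**Theorem 4.1 (Completeness up to compilation).** *Let $T\ge1$, $\varepsilon>0$, $\gamma\in(0,1]$ and $\delta\in(0,1/2]$. There is a compiler, depending only on these parameters, that turns each online mechanism $M$ with horizon $T$ into an online program $M^*$ with the following properties.*

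1. *$M^*$ $\delta$-implements $M$. It also returns a tag that is a function of its noise alone.*
2. *For every adjacency relation under which $M$ is $\varepsilon$-private, $M^*$ has a winning shift strategy of cost $(1+\gamma)\varepsilon$.*
3. *$M^*$ evaluates one prefix probability of $M$ per round. It uses $n^{O(1/\gamma)}$ exponential samples and other real operations, where $n=O((T+\log(1/\delta)+\varepsilon)/\gamma)$.*

*Suppose instead that $M$ is given as an online program that flips boundedly many fair coins. Then $M^*$ need only run $M$ at most once, and evaluates no probabilities. Its strategy uses an alignment on one sample and shifts on all others.*

Throughout this section, set
$$\kappa=\frac\gamma6,\qquad d=\frac{\varepsilon}{1-2\kappa},\qquad c_0=\frac{\ln(3/\delta)}\kappa,\qquad c_1=c_0+\frac{T\ln2}\kappa,$$
$$n=\lceil c_1+d\rceil,\qquad K=\lceil(2n)^{1/\kappa}\rceil,\qquad L=\ln(2nK),\qquad\rho=\frac{\ln K}L,$$
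$$A=\lceil4K\ln(3/\delta)\rceil,\qquad y=\min\{\kappa\varepsilon,\ \delta/(3A)\}.$$
These choices give $1-\kappa\le\rho\le1$ and $nL\ge c_1+d$.

### 4.1 The Random Tape

An *attempt* draws the following independent samples, in order:

- a clock $C\sim\mathsf{Exp}_\kappa$;
- an array $E_{i,a}\sim\mathsf{Exp}_1$, for $1\le i\le n$ and $0\le a<K$;
- a sample $V\sim\mathsf{Exp}_y$, whose fractional part we call $U$.

For a clock value $c$, row $i$ has the threshold
$$\theta_i(c)=\min\{L,\ (c-(i-1)L)_+\}.$$
The thresholds are nondecreasing in $c$ and sum to $\min(c,nL)$. The first $j(c)=\min(n,\lfloor c/L\rfloor)$ of them equal $L$.

**Definition 4.2.** A *key* $z\in\{0,\dots,K-1\}^n$ is *live* if, in every row $i$,
$$E_{i,z_i}\ge\theta_i(C)\qquad\text{and}\qquad E_{i,a}<L\ \text{ for all }a\ne z_i.$$
Its *slot* is $[s(C,z),\,s(C,z)+w(C))$, where
$$s(c,z)=\sum_{i>j(c)}z_iK^{j(c)-i},\qquad w(c)=K^{-n-1}e^{\rho\min(c,nL)}.$$

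Two live keys agree in every row whose threshold is $L$. So distinct live keys have distinct left endpoints, and these are multiples of $K^{j(C)-n}$ in $[0,1)$. Since $w(C)\le K^{j(C)-n}$, the slots of live keys are disjoint subsets of $[0,1)$.

The attempt *succeeds with key $z$* if $z$ is live and $U$ lies in its slot. It then yields the *tape*
$$u=\frac{U-s(C,z)}{w(C)}\in[0,1).$$
Only one key needs to be tested. Its first $j(C)$ digits locate the array entries that are at least $L$, and its other digits are the leading base-$K$ digits of $U$.

**Lemma 4.3.** *Suppose $U$ is replaced by an exactly uniform variable. Then an attempt succeeds with probability at least $1/(4K)$. Conditioned on success, $u$ is uniform and independent of $C$, and $\Pr[C>c_0]\le\delta/3$.*

*Proof.* Given $C=c$, each key is live with probability $p_0e^{-\min(c,nL)}$, where
$$p_0=(1-e^{-L})^{n(K-1)}\ge1-nKe^{-L}=\tfrac12.$$
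Multiply by the slot width and sum over the $K^n$ keys. The joint density of success and $C=c$ is
$$\frac{p_0}K\,\kappa e^{-\kappa c}\,e^{-(1-\rho)\min(c,nL)}.$$
Since $1-\rho\le\kappa$, its integral is at least $p_0/(2K)\ge1/(4K)$.

The last factor is nonincreasing in $c$. So conditioning on success can only decrease $\Pr[C>c_0]$, which was $e^{-\kappa c_0}=\delta/3$. Finally, given $C$, $E$ and success with key $z$, the point $U$ is uniform in the slot. ∎

### 4.2 The Compiled Program

Let $\nu=2^{-T}$, and define
$$g(c)=\max\{\nu,\ e^{-\kappa(c-c_0)_+}\},\qquad\omega(c)=\frac{g(c)-\nu}{1-\nu},$$
$$Q_{x,c}(b)=\omega(c)P_x(b)+(1-\omega(c))\,\nu.$$
Thus $Q_{x,c}=P_x$ for $c\le c_0$, and $Q_{x,c}$ is uniform for $c\ge c_1$.

The program $M^*$ works as follows.

1. Draw the noise for $A$ attempts.
2. If every attempt fails, output $0^T$ with tag $\bot$.
3. Otherwise take the first successful attempt. Let $r$ be its index, $z$ its key, $C$ its clock and $u$ its tape. The tag is $(r,z)$.
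4. Partition $[0,1)$ lexicographically into half-open intervals of lengths $Q_{x,C}(b)$. Output the transcript whose interval contains $u$.

Step 4 is online. After producing a prefix $v$ of length $t-1$, it splits the current interval using
$$Q_{x,C}(v0)=\omega(C)P_x(v0)+(1-\omega(C))2^{-t}.$$

The next lemma says that advancing the clock by $d$ always makes enough room.

**Lemma 4.4.** *If $M$ is $\varepsilon$-private and $x\sim x'$, then for all $b$ and all $c\ge0$,*
$$w(c)\,Q_{x,c}(b)\le w(c+d)\,Q_{x',c+d}(b).$$

*Proof.* If $c\ge c_1$, both distributions are uniform, and $w$ is nondecreasing.

Suppose $c<c_1$. Then $c+d\le nL$, so $w(c+d)=e^{\rho d}w(c)$. Expanding the definitions gives
$$\frac{(1-\nu)\,Q_{x,c}(b)}{g(c)}=P_x(b)-\nu+\frac{\nu\,(1-P_x(b))}{g(c)}.$$
The right side is nondecreasing in $c$. Hence
$$Q_{x,c+d}(b)\ge\frac{g(c+d)}{g(c)}\,Q_{x,c}(b)\ge e^{-\kappa d}Q_{x,c}(b).$$
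Privacy of $M$ gives $Q_{x',c+d}(b)\ge e^{-\varepsilon}Q_{x,c+d}(b)$. The three factors multiply to $e^{(\rho-\kappa)d-\varepsilon}\ge1$. ∎

### 4.3 The Winning Strategy

*Proof of Theorem 4.1.* The program draws $A(nK+2)$ samples, and item 3 follows from its description.

**Accuracy.** The density of $U$ on $[0,1)$ is at least $e^{-y}\ge1-y$. Replacing all $A$ copies by uniform variables therefore changes the output law by at most $Ay\le\delta/3$.

After this replacement, Lemma 4.3 applies. All attempts fail with probability at most $e^{-A/(4K)}\le\delta/3$, and the selected clock exceeds $c_0$ with probability at most $\delta/3$. Outside these events the transcript has law $P_x$. This proves item 1.

**Strategy.** Fix $x\sim x'$ and an output. If its tag is $\bot$, use null couplings everywhere. Failure does not depend on the input, so this wins at cost zero.

Otherwise write the output as $(b,r,z)$. For a clock value $C$, define two intervals:

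- $J$ is the part of the slot of $z$ that decodes to $b$ under input $x$ and clock $C$;
- $J'$ is the corresponding part under input $x'$ and clock $C+d$.

Neither depends on the array $E$. By Lemma 4.4, $|J|\le|J'|$. In attempt $r$, use these shifts:

- shift $C$ by $d$;
- shift $E_{i,z_i}$ by $\theta_i(C+d)-\theta_i(C)$, for each row $i$;
- shift $V$ by the number in $[0,1)$ that, modulo $1$, carries the left endpoint of $J$ to that of $J'$.

Use null couplings on all other samples. Every shift is nonnegative and depends only on $x$, $x'$, the output and earlier samples. The array shifts sum to at most $d$. So, for all noise values, the cost is at most
$$\kappa d+d+y\le\Bigl(\frac{1+\kappa}{1-2\kappa}+\kappa\Bigr)\varepsilon\le(1+\gamma)\varepsilon.$$

Suppose the first run returns $(b,r,z)$. The earlier attempts are unchanged, so they also fail in the second run. In attempt $r$, each $E_{i,z_i}$ rises as much as its threshold, and the other entries are unchanged. Thus $z$ stays live. Finally, $U\in J$ is carried into $J'$. The second run therefore returns $(b,r,z)$, which proves item 2.

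**Black-box version.** Change only step 4.

- If $u<\omega(C)$, run $M$ with the binary digits of $u/\omega(C)$ as its coins.
- Otherwise output the first $T$ binary digits of $(u-\omega(C))/(1-\omega(C))$.

A uniform tape again produces $Q_{x,C}$. The sets $J$ and $J'$ are now finite unions of intervals, with the same total lengths as before.

Map $J$ in increasing order, preserving length, onto an initial part of $J'$. Map its complement in the same way onto the rest of $[0,1)$. This is a bijective piecewise translation. Applied to the fractional part of $V$, it moves each value by less than $1$, so it costs at most $y$. The rest of the proof is unchanged. ∎

The theorem also characterizes the privacy of the original mechanism.

**Corollary 4.5.** *$M$ is $\varepsilon$-private if and only if, for all $\gamma\in(0,1]$ and $\delta\in(0,1/2]$, the program $M^*$ has a winning shift strategy of cost $(1+\gamma)\varepsilon$.*

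*Proof.* One direction is Theorem 4.1. For the other, apply Lemma 3.3 and sum over tags to obtain $P_x(b)-\delta\le e^{(1+\gamma)\varepsilon}(P_{x'}(b)+\delta)$. Let $\gamma,\delta\to0$. ∎

## 5 The Price of Composition

### 5.1 Simulation by Laplace Queries

**Theorem 5.1.** *Let $M$ be an $\varepsilon$-private online mechanism whose transcripts, on all inputs, lie in a known set of size $N\ge2$. For $\delta\in(0,1/2]$, some Laplace program of sensitivity $O(\varepsilon\log N\log(1/\delta))$ $\delta$-implements $M$.*

The bound does not involve the horizon. We describe the program and then analyze it.

**The transcript tree.** Mix $P_x$ with the uniform distribution on the $N$ transcripts, giving the latter weight $\delta/2$. The result is online, $\varepsilon$-private and within $\delta/2$ of $M$. We now call it $P_x$. Each transcript has probability at least $\delta/(2N)$.

In the prefix tree of the transcripts, let $\#v$ count the leaves below $v$. At a branching node, call the child with fewer leaves *light*, breaking ties arbitrarily, and call the other *heavy*. Let $\mathrm{top}(v)$ be the last light node on the path from the root to $v$, including $v$, or the root if there is none. Define
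$$r_v=\frac{\#\mathrm{light}(v)}{\#\mathrm{top}(v)}\le\frac12,\qquad h_v=3\ln\frac1{r_v}\in[2,\,3\ln N],$$
$$\lambda_v=\frac{P_x(\mathrm{light}(v))}{P_x(v)},\qquad\ell_v=\ln\frac{\lambda_v}{1-\lambda_v}.$$
Since $\ell_v$ is the log-ratio of two prefix probabilities, it changes by at most $2\varepsilon$ between adjacent inputs.

Every root-to-leaf path takes at most $\log_2N$ light steps. Summing over the branching nodes of such a path gives, for every $x$,
$$\sum_{\text{light steps}}h_v\le3\ln N,\qquad\sum_vr_v\le1+\log_2N,\qquad\sum_v\lambda_v\le\Lambda,\tag{1}$$
where $\Lambda=\ln(2N/\delta)+\log_2N$.

The first sum telescopes. For the second, nodes with the same top have disjoint light subtrees, so they contribute at most $1$ together. For the third, a light step contributes at most $1$. A heavy step contributes at most $-\ln(1-\lambda_v)$, and these terms sum to at most $-\ln P_x(\text{leaf})$.

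**Coins.** Write $\sigma(\ell)=1/(1+e^{-\ell})$, and let $F$ be the distribution function of Laplace noise of rate $1$. The routine $\mathsf{Coin}(\ell)$ adds this noise to $F^{-1}(\sigma(\ell))$ and tests whether the result is positive. It succeeds with probability $\sigma(\ell)$.

The derivative of $F^{-1}\circ\sigma$ is $\sigma(1-\sigma)/\min(\sigma,1-\sigma)\le1$. So a coin adds to the sensitivity at most the change in its argument.

**The program.** At each branching node, we raise a *flag* with probability greater than $\lambda_v$, and then thin the flags. For $u\in(0,1]$, put
$$W_v=\min\{1,\ 4\lambda_v/u\}^2,\qquad\pi_v=\mathbb E_u\,\sigma\Bigl(\ln\frac2{1-\lambda_v}-h_v(1-W_v)\Bigr),$$
where the expectation is over uniform $u$.

**Lemma 5.2.** *Dropping the subscript $v$, the following hold.*

1. *$\pi/(1-\pi)\ge2\lambda/(1-\lambda)$.*
2. *For fixed $h$, the quantity $\ln(\lambda/(\pi-\lambda))$ is a $10h$-Lipschitz function of $\ell$.*
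3. *$h\,(\mathbb E_uW+\pi)\le16\lambda h+4r$.*

The proof is in Appendix A. Let $B=126\lceil\log_2(2/\delta)\rceil\ln N$. The program walks down the tree, starting with $S=0$. At a branching node $v$ it does the following.

1. Draw a public uniform $u$. Add $h_vW_v$ to $S$, and put $\overline W_v=W_v\min\{1,B/S\}^2$.
2. Flag $v$ if $\mathsf{Coin}\bigl(\ln\frac2{1-\lambda_v}-h_v(1-\overline W_v)\bigr)$ succeeds.
3. If $v$ is flagged, and the weights $h$ of all flagged nodes so far, including $v$, sum to at most $B$, call $\mathsf{Coin}\bigl(\ln\frac{\lambda_v}{\pi_v-\lambda_v}\bigr)$.
4. Take the light child if this last coin was called and succeeded. Otherwise take the heavy child.

The quantities $S$ and $W_v$ depend on the input, but they enter only the arguments of coins. So this is a Laplace program.

*Proof of Theorem 5.1.*

**Sensitivity.** Fix any view and any $x\sim x'$. The view determines the path, the values $u$ and the flags. Use primes for quantities computed from $x'$.

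By Lemma 5.2(2), the coins of step 3 contribute at most $20\varepsilon B$.

In step 2, the derivative of $-\ln(1-\lambda)$ with respect to $\ell$ is $\lambda$. So this term changes by at most $2\varepsilon(\lambda_v+\lambda'_v)$. By (1), its total contribution is at most $4\varepsilon\Lambda$.

The logarithms of $W_v$ and $S$ each change by at most $4\varepsilon$, so that of $\overline W_v$ changes by at most $12\varepsilon$. Hence
$$|\overline W_v-\overline W'_v|\le12\varepsilon\,(\overline W_v+\overline W'_v).$$
The increments of $S$ are $h_vW_v$, and $\overline W_v$ uses the updated value of $S$. Therefore, on every input,
$$\sum_vh_v\overline W_v\le\int_0^\infty\min\{1,B/s\}^2\,ds=2B.$$
These terms contribute at most $48\varepsilon B$. The sensitivity is thus at most $\varepsilon(68B+4\Lambda)$, as required.

**Accuracy.** Consider the ideal process with $B=\infty$. At $v$, it takes the light child with probability $\pi_v\cdot\lambda_v/\pi_v=\lambda_v$. So it samples $P_x$ exactly. The real process agrees with it unless
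$$Z=\sum_vh_v\bigl(W_v+\mathbf 1[v\text{ is flagged}]\bigr)>B.$$

The expected sum of $\lambda_vh_v$ equals the expected total weight of the light steps taken. By Lemma 5.2(3) and (1), from any history, the expected remaining contribution to $Z$ is at most
$$48\ln N+4(1+\log_2N)\le60\ln N.$$
So a further gain of more than $120\ln N$ has conditional probability at most $1/2$. One node contributes at most $6\ln N$. Restarting after each such gain gives
$$\Pr[Z>126k\ln N]\le2^{-k}$$
for every positive integer $k$. Thus $\Pr[Z>B]\le\delta/2$. Together with the initial mixing, the error is at most $\delta$. ∎

**Corollary 5.3 (Sparse Vector by composition).** *Consider $T\ge2$ online queries, each changing by at most $1$ between adjacent inputs, and let $\beta\in(0,1/2]$. A Laplace program of sensitivity $\varepsilon$ solves AboveThreshold with error*
$$\alpha=O\bigl(\log T\cdot\log(1/\beta)\cdot\log(T/\beta)/\varepsilon\bigr).$$
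*That is, with probability at least $1-\beta$, it stops at no query more than $\alpha$ below the threshold and passes no query more than $\alpha$ above it.*

*Proof.* The standard $\varepsilon'$-private AboveThreshold has this guarantee with error $O(\log(T/\beta)/\varepsilon')$ and failure probability $\beta/2$ [13, §3.6]. It has $T+1$ transcripts. Apply Theorem 5.1 with $\delta=\beta/2$ and $\varepsilon'=\Theta(\varepsilon/(\log T\log(1/\beta)))$. ∎

Restarting with parameters $\varepsilon/k$ and $\beta/k$ handles $k$ positive answers with error $O(k\log^3(kT/\beta)/\varepsilon)$.

### 5.2 A Matching Lower Bound

**Theorem 5.4.** *For every $T\ge1$ and $\varepsilon\in(0,1]$, there are an adjacency relation and an $\varepsilon$-private online mechanism with $N=2^T$ transcripts such that every transparent program that $\frac1{12}$-implements the mechanism has cost at least $\varepsilon T/48$.*

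*Proof.* Input $x_t$ is a table $\{0,1\}^{t-1}\to[1/3,2/3]$. The mechanism outputs $b_t=1$ with probability $x_t(b_{<t})$. Two streams are adjacent if their transcript probabilities differ everywhere by a factor at most $e^\varepsilon$. So the mechanism is $\varepsilon$-private.

Take a transparent implementation of cost $c$, and choose $x$ at random. In odd rounds, let the table entries be independent and uniform on $\{1/3,2/3\}$. In even rounds, let them all be $1/2$. Run the program on $x$, obtaining a view $\tau$ and a transcript $b$.

**A nearby input.** We define $x'$ by changing only the entries along $b$. For odd $t$, let $p\in\{1/3,2/3\}$ be the conditional probability that $x$ gives to $b_t$. Let $x'$ give conditional probability $1/2$ to $b_t$ and, if $t<T$, conditional probability $p$ to $b_{t+1}$. In effect, each bias is delayed by one round.

Along $b$, the ratio $P_{x'}/P_x$ returns to $1$ after each even round. A transcript that leaves $b$ in an odd round, or ends there, has ratio $3/2$ or $3/4$. One that leaves in an even round has ratio $(1-p)/p$. Thus every ratio lies in $[1/2,2]$.

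Each mixture $(1-s)P_x+sP_{x'}$ comes from a valid input, because its conditional probabilities are convex combinations of valid ones. The logarithms of its probabilities are $1$-Lipschitz in $s\in[0,1]$. So a chain of $\lceil1/\varepsilon\rceil$ adjacent steps joins $x$ to $x'$. The triangle inequality gives
$$D_\tau(x,x')\le2c/\varepsilon.\tag{2}$$

**The charge in each odd round.** Fix an odd $t$. Condition on the earlier inputs, the earlier view, and all entries of $x_t$ except $x_t(b_{<t})$. This determines $x'_1,\dots,x'_t$. Since the program is online, the remaining entry is still uniform on $\{1/3,2/3\}$.

Let $Q_0$ and $Q_1$ be the laws of this round's samples for these two values, and let $Q'$ be their law under $x'$. By Lemma 3.5, the conditional expectation of $D^t(x,x')$ is at least
$$\tfrac12\mathrm{TV}(Q_0,Q')+\tfrac12\mathrm{TV}(Q_1,Q')\ge\tfrac12\bigl(Q_1[b_t=1]-Q_0[b_t=1]\bigr).$$
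The right side is the conditional probability that $b_t$ is the bit favored by $x_t(b_{<t})$, minus $1/2$.

Under $P_x$, this event has probability $2/3$. Under the implementation, its unconditional probability is therefore at least $2/3-1/12$. So $\mathbb E\,D^t(x,x')\ge1/12$. Summing over odd rounds gives $\mathbb E\,D_\tau(x,x')\ge T/24$, and (2) completes the proof. ∎

By Theorem 4.1, the same mechanism has implementations with shift proofs of cost arbitrarily close to $\varepsilon$.

## 6 Online Counting Queries

The adjacency relation in Theorem 5.4 was designed for the proof. We now separate the two methods on a standard task.

A database is a vector $x\in\{0,1\}^m$, available from the start. Adjacent databases differ in one coordinate. Round $t$ brings a public query $q_t\in\{-1,1\}^m$, and the program answers $a_t$. It has *error* $\alpha$ if $\mathbb E|a_t-\langle q_t,x\rangle|\le\alpha$ for every input and every $t\le T$.

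**Theorem 6.1.** *Let $\varepsilon\in(0,1]$ and $m\ge(2T/\varepsilon)^2$.*

1. *Some online program with an auxiliary tag has a winning shift strategy of cost $\varepsilon$ and error $O(\sqrt{T\log m}/\varepsilon)$.*
2. *Every transparent program of cost at most $\varepsilon$ has error at least $T/(16\varepsilon)-1/2$.*

*Proof of (1).* We smooth the input, an idea also used by Zou [26]. Let the $\eta_j$ be independent, each equal to Laplace noise of rate $1$ with probability $1/m$ and to zero otherwise. With independent standard Gaussians $G_t$, answer
$$a_t=\langle q_t,\ x+s\eta\rangle+s\sqrt T\,G_t.$$
The error is at most $s\sqrt{T+2}$.

To analyze a change in $x_j$, condition on all other coordinates of $\eta$. Only the component of the answer vector along the column $(q_t(j))_t$ depends on $x_j$ or $\eta_j$, and the orthogonal component is independent of it. The column has length $\sqrt T$. So its coefficient is a constant plus $x_j+s(\eta_j+G)$, with $G$ standard Gaussian.

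The density of $\eta_j+G$ is $p=(1-1/m)\varphi+\chi/m$. Here $\varphi$ is the Gaussian density and $\chi$ is its convolution with the Laplace density. Since $|\chi'|\le\chi$, we have $\chi(z)\ge\chi(0)e^{-|z|}$. Hence, uniformly in $z$,
$$\frac{|p'(z)|}{p(z)}\le1+|z|\min\Bigl\{1,\ \frac{m\,\varphi(z)e^{|z|}}{\chi(0)}\Bigr\}=O(\sqrt{\log m}).$$
So some $s=O(\sqrt{\log m}/\varepsilon)$ makes the mechanism $\varepsilon/2$-private.

Round the answers to integers in $[-m,m]$ and encode them in binary. Apply Theorem 4.1 with $\gamma=1$ and $\delta=1/m$, clipping decoded answers to $[-m,m]$. These steps add $O(1)$ to the error. ∎

*Proof of (2).* We use a fingerprinting argument in the style of [9, 11]. Choose $x$ and all queries uniformly and independently. Let $x^j$ be $x$ with coordinate $j$ flipped, and put $s_j=1-2x_j$. Set $R=2\alpha+1$, and let $\psi$ clip its argument to $[-R,R]$.

Fix $t$ and condition on the view before query $q=q_t$ arrives. Let $p$ be the posterior law of $x$. The cost bound gives $p(x^j)\le e^\varepsilon p(x)\le3p(x)$.

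Given $q$, let $Q_x$ be the law of the samples of round $t$. Define
$$f(x)=\mathbb E_{Q_x}\psi(\langle q,x\rangle-a_t),\qquad I=\sum_xp(x)\sum_jq_js_j\bigl(f(x^j)-f(x)\bigr).$$

We first bound $I$ from above. Substituting $x^j$ for $x$ in the first term gives
$$I=-\sum_xf(x)\sum_jq_js_j\bigl(p(x^j)+p(x)\bigr).$$
The signs $q_j$ are independent of $p$, and $|f|\le R$. Bounding the inner sum by its root mean square gives $\mathbb E\,I\le4R\sqrt m$.

For a lower bound, note that flipping coordinate $j$ adds $q_js_j$ to $\langle q,x\rangle$. The quantity $q_js_j(\psi(z+q_js_j)-\psi(z))$ is always nonnegative, and it equals $1$ when $|z|\le2\alpha$. Accounting also for the change in the law of $a_t$,
$$q_js_j\bigl(f(x^j)-f(x)\bigr)\ge Q_x\bigl[\,|\langle q,x\rangle-a_t|\le2\alpha\,\bigr]-2R\cdot\mathrm{TV}(Q_x,Q_{x^j}).$$
Average over all randomness. Markov's inequality and Lemma 3.5 give
$$\frac m2-2R\sum_j\mathbb E\,D^t(x,x^j)\le4R\sqrt m.$$
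Sum over $t$, using $\sum_tD^t(x,x^j)\le\varepsilon$, and divide by $m$:
$$\frac T2\le2R\varepsilon+\frac{4RT}{\sqrt m}\le4R\varepsilon.$$
Thus $2\alpha+1\ge T/(8\varepsilon)$. ∎

## 7 Related Work

**Couplings and alignments.** Null couplings, shift couplings and reasoning about one output at a time are due to Barthe et al. [6]. Winning strategies and variable approximate couplings are due to Albarghouthi and Hsu [2]. Theorem 4.1 uses their general notion of strategy, in which a shift may depend on the state. Their solver searches a smaller class, with constant shifts and discrete noise. Zhang and Kifer [25] introduced randomness alignment, and CheckDP [24] automates it. The black-box part of Theorem 4.1 shows that output-dependent alignments suffice once a program is placed inside a fixed wrapper.

**Completeness.** Farzan, Li, Nikolov and Nittoor [15] obtain coupling proofs for a restricted automaton model without changing the program. We treat arbitrary mechanisms and allow a change of implementation. Our tag follows the pattern of Abadi and Lamport [1], who made refinement mappings complete by adding auxiliary variables. Sampling by nested intervals is the method of Han and Hoshi [17]. To our knowledge, the stretchable tape is new.

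**Composition.** Charging a Laplace call for the actual difference of its arguments appears in the product construction of Barthe et al. [5]. Feldman and Zrnic [16] develop individual accounting for Rényi privacy. Our lower bounds concern pure privacy and do not apply to their accounting, or to advanced composition [7]. The offline selection algorithms of [18, 23] also walk down a tree of outputs. Our simulation uses the heavy-path decomposition of Sleator and Tarjan [22] to avoid paying at every node.

## 8 Conclusions and Future Work

For online pure privacy with a finite horizon and finitely many outputs, null and shift couplings can certify every behavior, up to arbitrarily small losses and an auxiliary tag. Composition can lose a factor linear in the horizon. Sparse Vector, the usual example of privacy beyond composition, loses only a logarithmic factor at constant failure probability.

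These are results about expressiveness. Checking the strategy of Theorem 4.1 still requires comparing the mechanism's probabilities, so it gives no decision procedure; privacy of general programs is undecidable [8]. We leave open whether the compiler can be exact, dispense with its tag, or handle unbounded streams while remaining efficient. We also do not know the optimal dependence on $\delta$ in Theorem 5.1.

## Appendix A: Proof of Lemma 5.2

**(1)** If $\lambda\ge1/4$, then $W=1$ for every $u$, so $\pi/(1-\pi)=2/(1-\lambda)$.

If $\lambda<1/4$, then $W=1$ with probability $4\lambda$. On that event the flag has probability at least $2/3$. So $\pi\ge8\lambda/3\ge2\lambda$, which implies the claim.

**(2)** For fixed $u$, the argument of $\sigma$ in the definition of $\pi$ is $(1+2h)$-Lipschitz in $\ell$. Both $\ln\sigma$ and $\ln(1-\sigma)$ are $1$-Lipschitz. Averaging preserves ratio bounds, so $\ln\pi$ and $\ln(1-\pi)$ are $(1+2h)$-Lipschitz.

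Put $X=\pi(1-\lambda)$ and $Y=\lambda(1-\pi)$. Their logarithms are $(2+2h)$-Lipschitz, and $X-Y=\pi-\lambda$. By (1), $X\ge2Y$. Hence, almost everywhere,
$$\Bigl|\frac d{d\ell}\ln(\pi-\lambda)\Bigr|\le(2+2h)\,\frac{X+Y}{X-Y}\le6+6h.$$
Since $\ln\lambda$ is $1$-Lipschitz and $h\ge2$, the required constant is at most $7+6h\le10h$.

**(3)** Direct integration gives $\mathbb E_u\min\{1,a/u\}^2\le2a$ for $a>0$. So $\mathbb E_uW\le8\lambda$.

Next, $\pi\le8\lambda+3e^{-3h/4}$. This is trivial for $\lambda\ge1/4$. For $\lambda<1/4$, the event $W>1/4$ has probability at most $8\lambda$. Outside it, the flag has probability at most $\frac83e^{-3h/4}$.

Finally,
$$3he^{-3h/4}=9r^{9/4}\ln(1/r)\le9r/e\le4r.$$
Combining these bounds gives $h\,(\mathbb E_uW+\pi)\le16\lambda h+4r$. ∎
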